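# Risk Bounds with Optimal Exponents for $k$-out-of-$n$ Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the risk of a mixture of experts depends on the number $n$ of experts when the gate selects $k$ of them under a local differential privacy (LDP) constraint. For $k=1$, the dependence is known to be at most logarithmic. We show that, if each of the $k$ selections satisfies $\epsilon$-LDP, the mixture generalizes as if it had $e^{\epsilon/k}n^{1-1/k}$ experts. Both exponents are optimal for every $k$, already for sums of real linear experts. More generally, if any $r$ selections leak at most $\epsilon_r$ nats, the effective number of experts is $\max_r e^{\epsilon_r/r}$. We prove PAC-Bayesian and Rademacher bounds in terms of this quantity, and lower bounds that match them up to an arbitrarily small loss in the exponent. The lower bounds rest on a near-independence lemma for ideals generated by powers of linear forms.

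## 1 Introduction

Mixtures of experts go back to Jacobs et al. (1991), who let a gating network decide which of several predictors should handle an input. Since Shazeer et al. (2017), large models have used this idea with a sparse gate that activates only $k$ of the $n$ experts. Computation then scales with $k$, and one would like the required amount of data to do the same. In general it does not. The bounds of Azran and Meir (2004) add up the complexities of all the experts, and Ghosh et al. (2026) proved that a sample size linear in $n$ can be necessary even under sparse gating. Any improvement has to come from a restriction on the gate.

Akretche et al. (2024) found such a restriction in local differential privacy (LDP; see Kasiviswanathan et al., 2011), which limits how strongly the choice of an expert depends on the input. They obtained risk bounds that are logarithmic in $n$, with the aim of connecting input-independent votes to ordinary mixtures through the privacy parameter $\epsilon$. Their argument requires the gate to select a single expert. This leaves open the range between the one-out-of-$n$ and $n$-out-of-$n$ mechanisms, which contains most sparse models in use.

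In this work, we determine the dependence on $n$ and $\epsilon$ for every fixed $k$. Suppose that any $r$ of the selections, viewed together, are at most $e^{\epsilon_r}$ times as likely as they would be under independent draws that ignore the input. Put
$$\nu=\max_{1\le r\le k}e^{\epsilon_r/r}.$$
We show that the number of examples needed is that of about $\nu$ experts, plus the cost of learning the gate. For linear experts with $d$ weights each, a fixed gate and $m\ge\nu d$ examples, the worst-case generalization gap lies between
$$\sqrt{\frac{\nu^{1-\eta}d}{m}}\qquad\text{and}\qquad\sqrt{\frac{\nu d\ln(2m\nu)}{m}},$$
up to factors depending only on $k$ and $\eta$. Here $\eta>0$ is arbitrary. The lower bound holds for all consistent values of the $\epsilon_r$, once $d$ exceeds a polynomial in $\nu$.

When each selection satisfies $\epsilon$-LDP, $\nu$ is of order $e^{\epsilon/k}n^{1-1/k}$. Logarithmic dependence on $n$ is therefore special to $k=1$. With eight active experts, a mixture can have the capacity of nearly $n^{7/8}$ experts, even if the probability of selecting each expert is the same on every input.

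## 2 Preliminaries

The sample $S=((x_1,y_1),\dots,(x_m,y_m))$ consists of independent draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Predictions lie in a set $\mathcal Y'$ and are scored by a loss $\ell:\mathcal Y'\times\mathcal Y\to[0,1]$. We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. All functions are assumed measurable.

### 2.1 Mixtures of experts

A mixture is a tuple $\mathbf h=(h_0,\dots,h_n)\in\mathcal H_0\times\dots\times\mathcal H_n$. The experts are $h_1,\dots,h_n$, and $h_0$ collects the shared parameters, including those of the gate. A *route* is a tuple $\mathbf i=(i_1,\dots,i_k)\in[n]^k$, whose positions we call *slots*. On input $x$, the mixture draws a route $\mathbf I$ from a distribution $g_{\mathbf h}(\cdot\mid x)$ and predicts $f_{\mathbf h}(x,\mathbf I)$. Its risk and empirical risk are
$$R(\mathbf h)=\mathbb E_{(x,y)\sim\mathcal D}\,\mathbb E_{\mathbf I}\,\ell(f_{\mathbf h}(x,\mathbf I),y),\qquad R_S(\mathbf h)=\frac1m\sum_{(x,y)\in S}\mathbb E_{\mathbf I}\,\ell(f_{\mathbf h}(x,\mathbf I),y).$$

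Our only structural assumption is *locality*: both $g_{\mathbf h}(\mathbf i\mid x)$ and $f_{\mathbf h}(x,\mathbf i)$ depend on $\mathbf h$ only through $h_0,h_{i_1},\dots,h_{i_k}$. It holds in the following models.

- In a *single layer*, the gate depends only on $h_0$, and the outputs $h_{i_1}(x),\dots,h_{i_k}(x)$ are combined by any rule.
- In a *stack* of $k$ layers, the state starts at $u_0=x$. Layer $j$ draws $I_j\sim g^{(j)}(u_{j-1})$ and sets $u_j=h_{I_j}(u_{j-1})$. The gating functions $g^{(j)}$ are part of $h_0$.
- In a *linear mixture*, the gate is fixed, expert $i$ is a vector $w_i\in\mathbb R^d$, and
$$f_{\mathbf w}(x,\mathbf i)=\operatorname{sgn}\sum_{j=1}^k\langle w_{i_j},\phi_j(x,\mathbf i)\rangle$$
for fixed feature maps $\phi_j$. We use labels $\pm1$, the 0-1 loss, and $\operatorname{sgn}0=1$.

A linear mixture is *plain* if $\phi_j(x,\mathbf i)$ depends only on $x$ and $i_j$. Each selected expert then computes one real number from its own features of $x$, and these numbers are added.

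### 2.2 Local Differential Privacy

**Definition 2.1.** A random index $I$ computed from $x$ satisfies *$\epsilon$-LDP* if $\mathbb P(I=i\mid x)\le e^\epsilon\,\mathbb P(I=i\mid x')$ for all $i,x,x'$.

Several slots together can reveal more than each one does separately, so we record one parameter for each number of slots.

**Definition 2.2.** Let $\mathbf p=(p_1,\dots,p_k)$ be distributions on $[n]$. A mixture has *privacy profile* $(\epsilon_1,\dots,\epsilon_k)$ with *reference* $\mathbf p$ if
$$\mathbb P(I_j=i_j\text{ for all }j\in T\mid x)\le e^{\epsilon_{|T|}}\prod_{j\in T}p_j(i_j)\tag{1}$$
for all inputs $x$, routes $\mathbf i$ and sets $T\subseteq[k]$, where $\epsilon_0=0$. The *effective number of experts* of the profile is $\nu=\max_{r\in[k]}e^{\epsilon_r/r}$. The profile is *admissible* if $0\le\epsilon_r-\epsilon_{r-1}\le\ln n$ for all $r\in[k]$.

Admissibility says that one more slot reveals between $0$ and $\ln n$ further nats. Lemma A.1 reduces any profile to an admissible one, at the cost of a factor $2$ in $\nu$. The next result gives three ways in which profiles arise.

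**Theorem 2.3.** *In each of the following cases, the mixture has a profile with the stated value of $\nu$.*

(a) *If each slot $I_j$ satisfies $\epsilon$-LDP, with $\epsilon\le\ln n$, then $\nu=2e^{\epsilon/k}n^{1-1/k}$.*

(b) *If the law of each slot does not depend on $x$, and any $t$ slots are independent given $x$, then $\nu=2n^{1-t/k}$.*

(c) *If the mixture is a stack in which each $g^{(j)}$ satisfies $\epsilon$-LDP as a function of the state, then $\nu=e^\epsilon$.*

*Proof.* See Appendix A. ∎

## 3 PAC-Bayesian bounds for $k$-out-of-$n$ mixtures

The upper bounds come from writing a mixture as an average of random functions, each of which involves only $O(k^2\nu)$ experts.

**Lemma 3.1.** *Let $\mathbf h$ have a profile with reference $\mathbf p$ and effective number at most $\nu$, and let $s\ge k\nu$ be an integer. Draw $J_{j,a}\sim p_j$ independently for $j\in[k]$ and $a\in[s]$. For $\mathbf a\in[s]^k$, put $\mathbf J_{\mathbf a}=(J_{1,a_1},\dots,J_{k,a_k})$. Given $x$ and $\chi:[n]^k\to[0,1]$, define*
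$$\widehat\chi=\frac1{s^k}\sum_{\mathbf a\in[s]^k}\frac{g_{\mathbf h}(\mathbf J_{\mathbf a}\mid x)}{\prod_jp_j(J_{j,a_j})}\,\chi(\mathbf J_{\mathbf a}).$$
*Then $\mathbb E_{\mathbf J}\,\widehat\chi=\mathbb E_{\mathbf I}\,\chi(\mathbf I)$ and $\mathbb E_{\mathbf J}\,\widehat\chi^2\le e\,\mathbb E_{\mathbf I}\,\chi(\mathbf I)$.*

*Proof.* Let $Z_{\mathbf a}$ be the ratio in the sum. By (1) with $T=[k]$, the gate is absolutely continuous with respect to $p_1\otimes\dots\otimes p_k$. Hence each $Z_{\mathbf a}\chi(\mathbf J_{\mathbf a})$ has mean $\mathbb E\chi(\mathbf I)$.

Suppose that $\mathbf a$ and $\mathbf a'$ agree exactly on $T$. The entries of $\mathbf J_{\mathbf a'}$ outside $T$ are independent of $\mathbf J_{\mathbf a}$, so
$$\mathbb E[Z_{\mathbf a'}\mid\mathbf J_{\mathbf a}=\mathbf i]=\frac{\mathbb P(I_j=i_j\text{ for all }j\in T\mid x)}{\prod_{j\in T}p_j(i_j)}\le\nu^{|T|}.$$
Given $\mathbf a$ and $T$, there are at most $s^{k-|T|}$ such $\mathbf a'$. Bounding $\chi(\mathbf J_{\mathbf a'})$ by $1$, we get
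$$\mathbb E\,\widehat\chi^2\le\mathbb E\chi(\mathbf I)\sum_{T\subseteq[k]}(\nu/s)^{|T|}=(1+\nu/s)^k\,\mathbb E\chi(\mathbf I)\le e\,\mathbb E\chi(\mathbf I).\qquad∎$$

For a posterior $Q=Q_0\otimes\dots\otimes Q_n$, let $R(Q)$ and $R_S(Q)$ be the averages of the two risks over $\mathbf h\sim Q$. Fix priors $P_0,\dots,P_n$ independently of the sample, and write $\mathrm{KL}_i=\mathrm{KL}(Q_i\Vert P_i)$. The following bound has the Catoni form used by McAllester (2013).

**Theorem 3.2.** *Let $\delta\in(0,1)$, $\lambda>1/2$ and $\nu\ge1$. With probability at least $1-\delta$, the following holds for all product posteriors $Q$ and all references $\mathbf p$, which may be functions of $h_0$. If $Q$-almost every mixture has a profile with reference $\mathbf p$ and effective number at most $\nu$, then*
$$R(Q)\le\frac{2\lambda}{2\lambda-1}\left(R_S(Q)+\frac{e\lambda}m\Big(\mathrm{KL}_0+3k^2\nu\big(\mathbb E_{i\sim\bar p}\,\mathrm{KL}_i+\ln(4n)\big)+\ln\frac1\delta\Big)\right),$$
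*where $\bar p=\frac1k\sum_j\mathbb E_{h_0\sim Q_0}\,p_j$.*

*Proof.* Put $s=\lceil2k\nu\rceil\le3k\nu$. A *sketch* $\omega$ consists of:

- a value of $h_0$;
- a $k\times s$ array whose entries are either blank or pairs $(J_{j,a},b_{j,a})\in[n]\times\{0,1,2,\dots\}$;
- one expert $h_i$ for each distinct index $i$ in the array.

Define
$$F_\omega(x,y)=s^{-k}\sum_{\mathbf a\in[s]^k}2^{\sum_jb_{j,a_j}}\,g_{\mathbf h}(\mathbf J_{\mathbf a}\mid x)\,\ell(f_{\mathbf h}(x,\mathbf J_{\mathbf a}),y),$$
omitting the terms that meet a blank. By locality, this nonnegative function is determined by $\omega$.

Define a prior $\widehat P$ on sketches as follows. Draw $h_0\sim P_0$. Independently, make each entry blank with probability $1/2$ and equal to $(i,b)$ with probability $2^{-b}/(4n)$. Then draw the listed experts from their priors. Let $\beta=1/(e\lambda)$ and
$$\Delta_S(\omega)=\mathbb E_{\mathcal D}F_\omega-\frac\beta2\,\mathbb E_{\mathcal D}F_\omega^2-\frac1m\sum_{(x,y)\in S}F_\omega(x,y).$$
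Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\mathbb E_S\,e^{m\beta\Delta_S(\omega)}\le1$ for every $\omega$. Apply Markov's inequality and the Donsker–Varadhan change of measure. With probability at least $1-\delta$, every distribution $\widehat Q$ on sketches for which $\Delta_S$ is integrable satisfies
$$\mathbb E_{\widehat Q}\,\Delta_S\le\frac{e\lambda}m\Big(\mathrm{KL}(\widehat Q\Vert\widehat P)+\ln\frac1\delta\Big).\tag{2}$$

Given $Q$ and $\mathbf p$, choose $\widehat Q$ as follows. Draw $h_0\sim Q_0$, and round each positive $p_j(i)$ down to a power $2^{-b}$. Independently, make each entry of row $j$ equal to the corresponding pair $(i,b)$ with probability $2^{-b}$, and blank with the remaining probability. Then draw the listed experts from their posteriors.

Regard the blank as an index that the gate never selects. The rounded probabilities are then a reference with effective number at most $2\nu$. Lemma 3.1, averaged over $\mathbf h\sim Q$, gives
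$$\mathbb E_{\widehat Q}\,\Delta_S\ge\Big(1-\frac1{2\lambda}\Big)R(Q)-R_S(Q).$$
Given $h_0$, the law of each entry has density at most $4n$ with respect to its prior. The chain rule therefore gives
$$\mathrm{KL}(\widehat Q\Vert\widehat P)\le\mathrm{KL}_0+ks\big(\ln(4n)+\mathbb E_{i\sim\bar p}\,\mathrm{KL}_i\big).$$
Substituting both estimates into (2) proves the theorem. ∎

### 3.1 Comparison with other bounds

A PAC-Bayes bound that ignores the gate's privacy involves $\sum_{i=0}^n\mathrm{KL}_i$. The rates of Ghosh et al. (2026) are likewise linear in $n$, and their matching lower bound uses a deterministic gate. Theorem 3.2 replaces $n$ by $O(k^2\nu)$.

For $k=1$, the bound of Akretche et al. (2024) has no term for the gate, but it multiplies the empirical risk by an additional $e^{2\epsilon}$. Ours removes this factor and pays $\mathrm{KL}_0$, so neither implies the other. For a stack, one could apply their bound with each route regarded as a single expert, and the factor would become $e^{2k\epsilon}$. Theorems 2.3(c) and 3.2 instead charge for $3k^2e^\epsilon$ experts, with no Lipschitz assumption on the layers.

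Khalesi and Deylam Salehi (2026) study gates constrained by the mutual information between the input and the routing decision. Our results show that, with several slots, it also matters how the leakage is distributed among them.

The proof above combines two existing ideas. Sampling a few voters is standard in the analysis of ensembles (Schapire et al., 1998). Katz and Trevisan (2000) sampled about $n^{1-1/k}$ positions to limit the information stored in a $k$-query locally decodable code.

## 4 Rademacher bounds for $k$-out-of-$n$ mixtures

Lemma 3.1 also applies to experts with unrestricted real weights.

**Definition 4.1.** The Rademacher complexity of a linear mixture is
$$\mathcal R=\mathbb E_S\,\mathbb E_{\boldsymbol\sigma}\sup_{\mathbf w\in(\mathbb R^d)^n}\frac1m\sum_{b=1}^m\sigma_b\,\mathbb E_{\mathbf I}\,\ell(f_{\mathbf w}(x_b,\mathbf I),y_b),$$
where the $\sigma_b$ are independent uniform signs.

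We use three standard facts (Mohri et al., 2018, Chapter 3).

- We have $\mathbb E_S\sup_{\mathbf w}(R-R_S)\le2\mathcal R$. With probability at least $1-\delta$, the supremum is at most $2\mathcal R+\sqrt{\ln(1/\delta)/(2m)}$.
- If $A\subset\mathbb R^m$ is finite and its elements have norm at most $a$, then $\mathbb E\max_{u\in A}\langle\boldsymbol\sigma,u\rangle\le a\sqrt{2\ln|A|}$.
- A list of $N$ linear forms in $D$ real variables has at most $(N+1)^D$ patterns of values of $\operatorname{sgn}$.

**Theorem 4.2.** *Consider a linear mixture whose gate has a profile with effective number $\nu$, and put $s=\lceil k\nu\rceil$. Then*
$$\mathcal R\le\sqrt{\frac{2e\,ksd\,\ln(ms^k+1)}m}.$$
*Consequently, with probability at least $1-\delta$, all weights $\mathbf w$ satisfy*
$$R(\mathbf w)\le R_S(\mathbf w)+2\sqrt{\frac{2e\,ksd\,\ln(ms^k+1)}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

*Proof.* Fix $S$. Use Lemma 3.1, with one array $\mathbf J$ for all examples, to write the loss on example $b$ as $\mathbb E_{\mathbf J}\,\widehat\chi_b(\mathbf w)$. Moving $\mathbb E_{\mathbf J}$ outside the supremum can only increase the complexity.

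For fixed $\mathbf J$, the vector $(\widehat\chi_b(\mathbf w))_{b\le m}$ is determined by the signs of $ms^k$ linear forms in at most $ksd$ weights. It therefore takes at most $(ms^k+1)^{ksd}$ values. Its coordinates lie between $0$ and those obtained from $\chi\equiv1$. The latter vector does not depend on $\mathbf w$, and its expected squared norm is at most $em$. The second fact above and Jensen's inequality bound $\mathcal R$, and the first fact gives the risk bound. ∎

### 4.1 The need to pay for the gate

For $k=1$, Akretche et al. (2024) allow an arbitrary class of private gates. This is impossible for $k=2$, even when both slots satisfy $0$-LDP.

Take $n=2q$ constant experts with values $\pm1,\dots,\pm q$, and predict the sign of the sum of the two selected values. Given a labeling $y:\mathcal X\to\{\pm1\}$, let the gate draw $a$ uniformly from $[q]$ and select $a$ and $-a'$, where $a'\in[q]$ and $a'\equiv a-y(x)\pmod q$. Each slot is uniform on its $q$ experts, and the sum equals $y(x)$ with probability $1-1/q$.

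If the inputs have no atoms and the labels are independent fair signs, one of these gates has empirical risk at most $1/q$ and risk $1/2$. Some control of the gate, such as the term $\mathrm{KL}_0$, is thus necessary. The next section shows that the factor $\nu$ is necessary even when the gate is fixed in advance.

## 5 Lower bounds for $k$-out-of-$n$ mixtures

The following theorem is our main result.

**Theorem 5.1.** *For every $k\ge1$ and $\eta\in(0,1)$, there is a constant $C$ with the following property. Let $n\ge k$, let $(\epsilon_1,\dots,\epsilon_k)$ be an admissible profile with effective number $\nu$, and let $d\ge C\nu^C$. Then there are a finite set $\mathcal X$ with*
$$|\mathcal X|\ge\nu^{1-\eta}d/C$$
*and a linear mixture on $\mathcal X$, with $d$ weights per expert, such that:*

1. *The gate has the given profile and always selects $k$ distinct experts.*
2. *For every $y:\mathcal X\to\{\pm1\}$, there are integer weights of absolute value at most $C\nu^C$ for which $f_{\mathbf w}(x,\mathbf i)=y(x)$ whenever $g(\mathbf i\mid x)>0$.*

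*If $\epsilon_r=\epsilon_1+(r-1)\ln n$ for all $r\in[k]$, the mixture can be taken to be plain.*

**Corollary 5.2.** *For every $m$, the mixture of Theorem 5.1 admits a distribution $\mathcal D$ such that*
$$\mathbb E_S\sup_{\mathbf w}\big(R(\mathbf w)-R_S(\mathbf w)\big)\ge\frac18\min\Bigg(1,\sqrt{\frac{\nu^{1-\eta}d}{4Cm}}\Bigg),$$
*where the supremum is over the bounded integer weights. For $0\le\epsilon\le\ln n$, $\nu=e^{\epsilon/k}n^{1-1/k}$ and $d\ge C\nu^C$, the same inequality holds for a plain mixture in which each slot satisfies $\epsilon$-LDP.*

*Proof.* See Appendix A. ∎

This matches Theorem 4.2. It also shows that the power of $\nu$ in Theorem 3.2 cannot be lowered, since point posteriors and uniform priors on the integer weights give $\mathrm{KL}_i=O(d\ln(2\nu))$. The profile $\epsilon_r=(r-t)^+\ln n$ shows that the exponent $1-t/k$ in Theorem 2.3(b) is optimal as well.

Briët et al. (2017) related failures of uniform convergence to locally decodable codes, and Theorem 5.1 can be read in that way. The labels are the message, the experts are the symbols of the codeword, and the gate makes the queries. The theorem then says that, over large alphabets, the exponent $1-1/k$ of Katz and Trevisan (2000) is attained for every $k$. It also attains the exponent $1-t/k$ when any $t$ queries must be jointly private.

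For comparison, the protocol of Ambainis and Lokam (2000) corresponds to the exponent $0.27$ for $k=2$, with arithmetic over $\mathbb F_2$. Beimel et al. (2005) give related retrieval schemes with short queries. The recent codes of Ball et al. (2026) have much shorter symbols than ours, but their length is superpolynomial in that of the message, so they do not yield a power of $n$.

### 5.1 Two families of polynomial spaces

Let $\mathrm{Sym}^D$ be the space of symmetric tensors in $(\mathbb C^{c+1})^{\otimes D}$, with the inherited inner product. Multiply symmetric tensors by taking their tensor product and symmetrizing. This identifies $\mathrm{Sym}^D$ with the homogeneous polynomials of degree $D$ in $c+1$ variables, and vectors $\xi\in\mathbb C^{c+1}$ with linear forms.

Symmetrization is an orthogonal projection, so $\|FG\|\le\|F\|\|G\|$. In any orthonormal system of variables, the monomials are orthogonal, and the monomial with exponent $\alpha$ has squared norm $\alpha!/D!$. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

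Fix $\theta\in(0,1/20]$ with $1/\theta$ an integer, and fix a prime $B$. Let $L$ be the least integer with $(1-\theta)^L\le B^{-2}$. Let $\Gamma$ be a positive multiple of $1/\theta$, to be chosen in Lemma 5.4. Only the parameter $c\ge1$ will grow. Put
$$M=B^{2c},\qquad D_l=\Gamma^lc\quad(0\le l\le L),\qquad W=\bigotimes_{l=1}^L\mathrm{Sym}^{D_l}.$$
Since $\theta\le-\ln(1-\theta)\le\theta/(1-\theta)$, we have
$$(1-\theta)\ln M\le c\theta L\le\ln M+c\theta.\tag{3}$$

For a linear form $\xi$ and integers $0\le a_l\le D_l$, let $W(\xi,\mathbf a)=\bigotimes_l\xi^{a_l}\mathrm{Sym}^{D_l-a_l}$. Given an integer $r\ge1$, define
$$E(\xi)=W\big(\xi,(\theta D_1,\dots,\theta D_L)\big),\qquad U(\xi)=\sum_{\mathbf a:\ \sum_la_l/D_l\ge\theta L/r}W(\xi,\mathbf a).$$
Inputs will be vectors in the spaces $E(\xi)$, and experts will store projections onto the spaces $U(\xi)$.

The first lemma shows that an input can be divided among $r$ experts, each holding roughly a fraction $M^{-1/r}$ of $W$. It uses the pigeonhole argument on monomials of Babai et al. (2003). The spaces are dual descriptions of the derivative data used by Woodruff and Yekhanin (2007) and in the method of multiplicities (see Kopparty et al., 2011).

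**Lemma 5.3.**

(i) *Let $\xi=\xi_1+\dots+\xi_r$, with $\|\xi\|\ge1$ and $\sum_j\|\xi_j\|\le b$. Every unit vector $\psi\in E(\xi)$ can be written as $u_1+\dots+u_r$, with $u_j\in U(\xi_j)$ and $\|u_j\|\le(2b)^{D_1+\dots+D_L}$.*

(ii) *For every $\xi$, we have $\dim U(\xi)\le\theta^{-L}M^{3\theta-1/r}\dim W$.*

*Proof.* (i) Write $\psi=\big(\bigotimes_l\xi^{\theta D_l}\big)\psi'$. Take $\xi/\|\xi\|$ as the first variable. The formula for monomial norms shows that multiplication by $\xi^a$, from $\mathrm{Sym}^{D-a}$ to $\mathrm{Sym}^D$, has least singular value at least $\binom Da^{-1/2}\ge2^{-D}$. Hence $\|\psi'\|\le2^{D_1+\dots+D_L}$.

Expand every power of $\xi_1+\dots+\xi_r$. Each resulting term has the form $\big(\bigotimes_l\prod_j\xi_j^{a_{l,j}}\big)\psi'$, where $\sum_j\sum_la_{l,j}/D_l=\theta L$. Some $j$ therefore satisfies $\sum_la_{l,j}/D_l\ge\theta L/r$, and the term belongs to $U(\xi_j)$. Assign each term to one such $j$, and let $u_j$ be the sum of the terms assigned to $j$. The norms of all the terms add up to at most $b^{\theta(D_1+\dots+D_L)}\|\psi'\|$, which gives the bound.

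(ii) We have $U(0)=0$. For $\xi\ne0$, again take $\xi/\|\xi\|$ as the first variable. Then $U(\xi)$ is spanned by monomials, and
$$\frac{\dim U(\xi)}{\dim W}=\mathbb P\Big(\sum_lA_l/D_l\ge\theta L/r\Big),$$
where the $A_l$ are the exponents of the first variable in independent uniform monomials of degrees $D_l$. For integers $0\le a\le D_l$, the inequality $D_l\ge c/\theta$ gives
$$\mathbb P(A_l\ge a)=\prod_{j=1}^c\Big(1-\frac a{D_l+j}\Big)\le e^{-(1-\theta)ca/D_l}.$$
Thus $(1-\theta)cA_l/D_l$ is stochastically dominated by a standard exponential variable, and $\mathbb E\,e^{(1-\theta)^2cA_l/D_l}\le1/\theta$. By Markov's inequality and (3), the ratio of dimensions is at most
$$\theta^{-L}e^{-(1-\theta)^2c\theta L/r}\le\theta^{-L}M^{-(1-\theta)^3/r}\le\theta^{-L}M^{3\theta-1/r}.\qquad∎$$

Now identify $\mathbb R^{2c}$ with $\mathbb C^c$, and put
$$\mathcal V=\{0,\dots,B-1\}^{2c},\qquad\tau=\frac1{\theta B\sqrt{2c}},\qquad\xi_v=(1,\tau v)\quad(v\in\mathcal V).$$
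Each of the $M$ spaces $E(\xi_v)$ occupies roughly a fraction $1/M$ of $W$. The second lemma shows that they are nearly independent, although the forms $\xi_v$ satisfy many additive relations.

**Lemma 5.4.** *If $\Gamma$ is large enough in terms of $\theta$ and $B$, then, for every $c\ge1$, the operator $\sum_{v\in\mathcal V}\Pi_{E(\xi_v)}$ has at least*
$$(\theta/2)^L(64e)^{-c}M^{-4\theta}\dim W$$
*eigenvalues greater than or equal to $e^{-D_L}$, counted with multiplicity.*

*Proof.* See Appendix A. ∎

The principle that widely separated degrees make vanishing conditions nearly independent comes from Dyson's lemma in Diophantine approximation (Esnault and Viehweg, 1984; Wessler, 2001). We need a fixed ratio $\Gamma$ while the dimension and the number of points grow, and we also need control of the eigenvalues. Our proof is direct. It uses coherent states in the manner of Berezin (1972), together with a recentering and rescaling step like that in the feedback scheme of Schalkwijk and Kailath (1966).

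### 5.2 Proof of Theorem 5.1

Choose $\theta\le\min(1/20,\eta/(8k))$ with $1/\theta$ an integer. Choose a prime $B$ with $B^{2\theta}\ge64ek^2$, and then $\Gamma$ as in Lemma 5.4. All implicit constants below depend only on $k$ and $\eta$.

If $\nu<kB^4$, it suffices to use one fixed route and $d$ inputs, with the standard basis vectors as features in the first slot and zero features elsewhere. We therefore assume $\nu\ge kB^4$. Admissibility gives $n\ge\nu$.

**The gate.** Choose $r$ with $\nu^r=e^{\epsilon_r}$. Let $q$ be the largest power of $B^2$ not exceeding $n/k$, so that $q\ge B^4>k$. Let $M=B^{2c}$ be the largest power of $B^2$ such that
$$M\le e^{\epsilon_t}q^{r-t}\qquad\text{for all }0\le t\le r.\tag{4}$$
By admissibility, each right-hand side is at least $(\nu q/n)^r\ge(\nu/(kB^2))^r$. Hence $c\ge1$ and
$$\nu/(kB^4)\le M^{1/r}\le\nu.\tag{5}$$

Give each of the first $r$ slots its own set of $q$ experts, indexed by $\mathbb F_q$, and let $p_j$ be uniform on this set. Each remaining slot always selects its own fixed expert, whose features are zero, and $p_j$ is the corresponding point mass. At most $kq\le n$ experts are used. We now write routes as elements of $\mathbb F_q^r$.

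Choose distinct nonzero $\alpha_1,\dots,\alpha_r\in\mathbb F_q$, and put
$$s_a(\mathbf i)=\sum_{j=1}^r\alpha_j^{a-1}i_j\qquad(a=1,\dots,r).$$
Write $s_1,\dots,s_r$, in this order, in a basis of $\mathbb F_q$ over $\mathbb F_B$. Let $\Phi(\mathbf i)\in\mathbb F_B^{2c}$ consist of the first $2c$ coordinates; there are enough of them by (4) with $t=0$. Vandermonde matrices are invertible, so $\Phi$ is a surjective $\mathbb F_B$-linear map.

Identify $\mathbb F_B^{2c}$ with $\mathcal V$. Each input $x$ will carry a value $v(x)\in\mathcal V$, and the gate draws a uniform route from $\Phi^{-1}(v(x))$.

To check the profile, let $T\subseteq[r]$ have size $t$, and fix the coordinates $\mathbf i_T$. Then $(s_1,\dots,s_{r-t})$ is a bijective function of the other coordinates. When those coordinates are uniform, $\Phi$ takes any given value with probability at most $1/\min(M,q^{r-t})$. Bayes' rule and (4) give
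$$\mathbb P(\mathbf I_T=\mathbf i_T\mid x)\le q^{-t}\max(1,Mq^{t-r})\le e^{\epsilon_t}q^{-t}.$$
Since the profile is nondecreasing, (1) also holds for sets containing fixed slots. This proves property 1.

**The experts.** By linearity, $\Phi(\mathbf i)=\sum_j\Phi_j(i_j)$ over $\mathbb F_B$, for suitable maps $\Phi_j:\mathbb F_q\to\mathcal V$. If $\Phi(\mathbf i)=v$, then over the integers
$$v=\sum_{j=1}^r\Phi_j(i_j)-B\kappa\qquad\text{for some }\kappa\in\{0,\dots,r-1\}^{2c}.$$
Consequently,
$$\xi_v=\big(1,\tau(\Phi_1(i_1)-B\kappa)\big)+\sum_{j=2}^r\big(0,\tau\Phi_j(i_j)\big).\tag{6}$$
The norms of these $r$ forms add up to at most $1+2r/\theta$.

Associate with expert $i$ of slot $j$ the space
$$U_{1,i}=\sum_\kappa U\big((1,\tau(\Phi_1(i)-B\kappa))\big),\qquad U_{j,i}=U\big((0,\tau\Phi_j(i))\big)\quad(2\le j\le r).$$
Let $d_0$ be the largest real dimension of these spaces. Lemma 5.3(ii) gives
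$$d_0\le2k^{2c}\theta^{-L}M^{3\theta-1/r}\dim W.\tag{7}$$

**The inputs.** Let $Z$ be the span of the eigenvectors in Lemma 5.4 with eigenvalue at least $e^{-D_L}$, and let $N=\dim_{\mathbb C}Z$. Then
$$e^{-D_L}\|F\|^2\le\sum_{v\in\mathcal V}\|\Pi_{E(\xi_v)}F\|^2\qquad(F\in Z).\tag{8}$$
Combine Lemma 5.4 with (7), the inequality $(64ek^2)^c\le M^\theta$, and (5). We obtain
$$\frac N{d_0}\ge\frac12\Big(\frac{\theta^2}2\Big)^LM^{1/r-8\theta}\ge\frac12\Big(\frac{\theta^2}2\Big)^LM^{(1-\eta)/r}=\Omega(\nu^{1-\eta}).\tag{9}$$

Let $\mathcal K$ be the compact set of unit vectors in $\bigcup_vE(\xi_v)$. By (8), the set $\Pi_Z\mathcal K$ spans $Z$. Choose $\psi_1,\dots,\psi_N\in\mathcal K$ whose projections onto $Z$ have a determinant of maximal modulus. By Cramer's rule, every element of $\Pi_Z\mathcal K$ is a linear combination of these projections with coefficients of modulus at most $1$.

The inputs are $x\in[N]$, and we choose $v(x)$ so that $\psi_x\in E(\xi_{v(x)})$. For each route $\mathbf i$ with $\Phi(\mathbf i)=v(x)$, equation (6) and Lemma 5.3(i) give
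$$\psi_x=\sum_{j=1}^ru_j(x,\mathbf i),\qquad u_j(x,\mathbf i)\in U_{j,i_j},\qquad\|u_j(x,\mathbf i)\|\le H,$$
where $H=e^{O(c)}$. Fix a real orthonormal basis of each $U_{j,i}$ for the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Let $\phi_j(x,\mathbf i)\in\mathbb R^{d_0}$ be the coordinate vector of $u_j(x,\mathbf i)$, padded with zeros. None of these choices depends on a labeling.

**The weights.** Given $y:[N]\to\{\pm1\}$, let $F$ be the element of $Z$ with $\langle F,\psi_x\rangle=y(x)$ for all $x$. The choice of the $\psi_x$ gives $|\langle F,\psi\rangle|\le N$ for all $\psi\in\mathcal K$. By (8), $\|F\|^2\le e^{D_L}MN^2$. Since $\dim W=\prod_l\binom{D_l+c}c=e^{O(c)}$, it follows that $\|F\|=e^{O(c)}$.

Let $\widetilde w_{j,i}$ be the coordinate vector of $\Pi_{U_{j,i}}F$. Every route that the gate can select satisfies
$$\sum_{j=1}^r\langle\widetilde w_{j,i_j},\phi_j(x,\mathbf i)\rangle=\operatorname{Re}\Big\langle F,\sum_ju_j(x,\mathbf i)\Big\rangle=y(x).$$
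Multiply all weights by $\Lambda=k\sqrt{d_0}\,H$ and round them to the nearest integers. The sum is now within $\Lambda/2$ of $\Lambda y(x)$, so its sign is $y(x)$. The integer weights and $d_0$ are both at most $e^{O(c)}=\nu^{O(1)}$.

For $d\ge d_0$, take $\lfloor d/d_0\rfloor$ disjoint copies of the inputs, and place their features in disjoint blocks of coordinates. By (9), this gives $\Omega(\nu^{1-\eta}d)$ inputs with property 2.

**The plain case.** If $\epsilon_t=\epsilon_1+(t-1)\ln n$ for $t\in[k]$, we may take $r=k$. Every right-hand side of (4) is then at least $q^{k-1}$, so $M\ge q^{k-1}$. Hence $v(x)$ determines $s_1,\dots,s_{k-1}$, and these values together with any one coordinate $i_j$ determine the route. Thus $\phi_j(x,\mathbf i)$ is a function of $x$ and $i_j$ on the routes that can be selected. Extend this function by zero to the other experts. The resulting mixture is plain. ∎

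## 6 Conclusion

The statistical cost of the experts behind a private $k$-out-of-$n$ gate is governed by the largest leakage per slot over all groups of slots. Privacy of each slot separately leaves $e^{\epsilon/k}n^{1-1/k}$ effective experts. This equals $e^\epsilon$ for one active expert and approaches $n$ as $k$ grows. Privacy of each selection given the earlier ones, as in a stack of private gates, removes the polynomial dependence on $n$.

The lower bounds have some limitations. They concern the worst case for fixed $k$, lose a factor $\nu^\eta$, and require experts of size $C\nu^C$, where $C$ is large and has not been optimized. Outside the plain case, the features may depend on the whole route. In the upper bounds, the cost $\mathrm{KL}_0$ of learning the gate is separate and may itself grow with $n$. It remains open how small the experts can be while still attaining the optimal exponent.

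## A Proofs and auxiliary results

**Lemma A.1.** *Suppose that (1) holds with $\epsilon_1,\dots,\epsilon_k\in[0,\infty]$, and put*
$$\bar\epsilon_r=\min_{0\le t\le k}\big(\epsilon_t+(r-t)^+\ln n\big).$$
*Then $(\bar\epsilon_r)$ is admissible, and the mixture has profile $(\bar\epsilon_r+r\ln2)$.*

*Proof.* Each function of $r$ in the minimum has increments in $[0,\ln n]$. The minimum inherits this property and vanishes at $r=0$.

Use the reference $p_j'=(p_j+1/n)/2$, which satisfies $p_j\le2p_j'$ and $1\le2np_j'$. Let $|T|=r$. If $t\ge r$, apply (1) to a superset of $T$ of size $t$ and sum over the added slots. If $t<r$, apply (1) to a subset of $T$ of size $t$, and insert a factor $2np_j'(i_j)$ for each omitted slot. In both cases, the probability is at most $e^{\epsilon_t}n^{(r-t)^+}2^r\prod_{j\in T}p_j'(i_j)$. ∎

**Proof of Theorem 2.3.** For (a) and (b), let $p_j$ be the law of $I_j$ at one fixed input. In (a), inequality (1) holds with $\epsilon_1=\epsilon$. In (b), it holds with $\epsilon_t=0$. Set the other parameters to $\infty$. Lemma A.1 gives $\bar\epsilon_r=\epsilon+(r-1)\ln n$ and $\bar\epsilon_r=(r-t)^+\ln n$, respectively. In both cases, $\bar\epsilon_r/r$ is largest at $r=k$.

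For (c), let $p_j$ be the value of $g^{(j)}$ at one fixed state. Given the input and all earlier selections, $I_j$ equals $i$ with probability at most $e^\epsilon p_j(i)$. Conditioning successively on the slots of $T$, in increasing order, gives (1) with $\epsilon_r=r\epsilon$. ∎

**Proof of Corollary 5.2.** Let $x$ be uniform on $N=\min(m,|\mathcal X|)$ inputs, and let $y$ be an independent fair sign. All weights have risk $1/2$. If $Y_x$ is the sum of the sample labels at $x$, then
$$R(\mathbf w)-R_S(\mathbf w)=\frac1{2m}\sum_xY_x\,\mathbb E_{\mathbf I}f_{\mathbf w}(x,\mathbf I).$$
Choose weights that realize the labeling $\operatorname{sgn}Y_x$. With $\mu=m/N\ge1$, we have $\mathbb EY_x^2=\mu$ and $\mathbb EY_x^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives
$$\mathbb E|Y_x|\ge(\mathbb EY_x^2)^{3/2}(\mathbb EY_x^4)^{-1/2}\ge\sqrt\mu/2.$$
The expected supremum is therefore at least $\frac14\sqrt{N/m}$, which proves the first assertion.

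For the second, apply the plain case of Theorem 5.1 with $\epsilon_1=(\epsilon-\ln4)^+$. Its effective number lies between $\nu/4$ and $\nu$. If $\epsilon_1=0$, each slot already satisfies $0$-LDP.

Otherwise, replace the gate by $\frac34g+\frac14\,p_1\otimes\dots\otimes p_k$. The law of slot $j$ now lies between $p_j/4$ and $e^{\epsilon_1}p_j$, so it satisfies $\epsilon$-LDP. The weights chosen above give $Y_x\,\mathbb E_{\mathbf I}f_{\mathbf w}(x,\mathbf I)\ge|Y_x|/2$, which costs a further factor $2$. ∎

**Proof of Lemma 5.4.** For $0\le l\le L$ and $u\in\mathbb C^c$, put
$$W_l=\bigotimes_{j=1}^l\mathrm{Sym}^{D_j},\qquad E_l(u)=\bigotimes_{j=1}^l(1,u)^{\theta D_j}\mathrm{Sym}^{(1-\theta)D_j},$$
with $W_0=E_0(u)=\mathbb C$. For a finite set $A\subset\mathbb C^c$, let $G_l(A)=\sum_{u\in A}\Pi_{E_l(u)}$. Integrals are taken over the unit sphere of $\mathbb C^{c+1}$ with its uniform probability measure. We write $\preceq$ for the order on Hermitian operators, and balls are closed.

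*Step 1: Spherical caps.* Put $\theta'=\theta+\theta^2$ and
$$K(u)=\big\{z:\ \|z\|=1,\ \operatorname{Re}\langle z,(1,u)\rangle\ge\sqrt{\theta'}\,\|(1,u)\|\big\}.$$
These caps all have the same measure $\gamma$.

Let $\alpha$ be the inner product of a uniform $z$ with a fixed unit vector. Then $\mathbb P(|\alpha|^2\ge a)=(1-a)^c$ for $a\in[0,1]$, and $\arg\alpha$ is uniform and independent of $|\alpha|$. If $|\alpha|^2\ge\theta+2\theta^2$ and $|\arg\alpha|\le\sqrt{\theta/2}$, then $\operatorname{Re}\alpha>0$ and
$$(\operatorname{Re}\alpha)^2\ge(\theta+2\theta^2)(1-\theta/2)\ge\theta'.$$
The condition on the argument has probability $\sqrt{\theta/2}/\pi$, which is at least $\theta$ because $\theta\le1/20$. Hence
$$\gamma\ge\theta(1-\theta-2\theta^2)^c.\tag{10}$$

*Step 2: Comparing a cap with an ideal.* Let $D=D_l$ with $l\ge1$, and let $N_D=\dim\mathrm{Sym}^D$. For a unit vector $z$, let $P_z$ be the rank-one projection onto the unit vector $z^D$. The unitary group acts irreducibly on $\mathrm{Sym}^D$, so Schur's lemma gives
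$$N_D\int P_z\,dz=\mathrm{Id}.\tag{11}$$
Since $N_D\le(e(1+D/c))^c$ and $D/c\ge\Gamma$, we have $N_D\le e^{\theta^4D}$ once $\Gamma$ is large in terms of $\theta$.

Let $\Pi$ be the projection onto $(1,u)^{\theta D}\mathrm{Sym}^{(1-\theta)D}$, and let $z\in K(u)$. Write $z=\alpha\xi+z'$, where $\xi=(1,u)/\|(1,u)\|$ and $z'\perp\xi$. The terms in the binomial expansion of $z^D$ are orthogonal. The term of degree $a$ in $\xi$ has squared norm $\binom Da|\alpha|^{2a}(1-|\alpha|^2)^{D-a}$. As $|\alpha|^2\ge\theta+\theta^2$, Hoeffding's inequality gives
$$\|(\mathrm{Id}-\Pi)z^D\|^2=\mathbb P\big(\mathrm{Bin}(D,|\alpha|^2)<\theta D\big)\le e^{-2\theta^4D}.$$
Every $F\in\mathrm{Sym}^D$ therefore satisfies
$$|\langle F,z^D\rangle|^2\le2|\langle\Pi F,z^D\rangle|^2+2e^{-2\theta^4D}\|F\|^2.$$
Multiply by $N_D$, integrate over $K(u)$, and apply (11) to the first term on the right. This yields
$$\Pi\succeq\frac{N_D}2\int_{K(u)}P_z\,dz-e^{-\theta^4D}\,\mathrm{Id}.\tag{12}$$

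*Step 3: Caps through a common point.* Suppose that $\|u\|\le1/\theta$ and $z\in K(u)$. Put $b=\sqrt{1+\theta^{-2}}$ and $a=\|(1,u)\|\le b$. Then
$$\|(1,u)-b\sqrt{\theta'}z\|^2\le a^2-2b\theta'a+b^2\theta'\le b^2(1-\theta')\le(1-\theta)/\theta^2.$$
The middle inequality holds because the quadratic is convex on $[0,b]$, with endpoint values $b^2\theta'\le b^2(1-\theta')$. Let $o_z$ consist of the last $c$ coordinates of $b\sqrt{\theta'}z$. We have shown that
$$\|u-o_z\|\le\sqrt{1-\theta}/\theta,\qquad\|o_z\|\le1/\theta.\tag{13}$$

*Step 4: Induction on the number of factors.* We prove the following claim for $l=0,\dots,L$.

> Let $A\subset\mathbb C^c$ consist of at most $M$ points, each of norm at most $1/\theta$. Suppose that every ball of radius $(1-\theta)^{l/2}/\theta$ contains at most $64^c$ of them. Then $G_l(A)$ has at least $\rho_l(A)\dim W_l$ eigenvalues greater than or equal to $e^{-D_l}$, where $\rho_l(A)=(\gamma/2)^l|A|/64^c$.

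The claim is trivial for empty $A$, so assume that $A$ is nonempty. For $l=0$, we have $G_0(A)=|A|\ge1$ and $\rho_0(A)\le1$, so the claim holds.

Let $l\ge1$ and $D=D_l$, and put $A_z=\{u\in A:z\in K(u)\}$. Tensor (12) with $\Pi_{E_{l-1}(u)}$ and sum over $u\in A$. We get
$$G_l(A)\succeq\frac{N_D}2\int G_{l-1}(A_z)\otimes P_z\,dz-Me^{-\theta^4D_l}\,\mathrm{Id}.\tag{14}$$

By (13), the set $A_z'=(A_z-o_z)/\sqrt{1-\theta}$ satisfies the hypotheses of the claim at level $l-1$. Consider the linear map
$$(a,u')\mapsto\big(a,\ a\,o_z+\sqrt{1-\theta}\,u'\big)$$
on $\mathbb C^{c+1}$. It and its inverse have norm at most $2/\theta$. Let $\Psi$ be the operator that it induces on $W_{l-1}$. Since $D_1+\dots+D_{l-1}\le2D_{l-1}$, both $\Psi$ and $\Psi^{-1}$ have norm at most $(2/\theta)^{2D_{l-1}}$. Moreover, $\Psi$ maps $E_{l-1}(u')$ onto $E_{l-1}(o_z+\sqrt{1-\theta}\,u')$.

For any subspace $V$, the operator $\|\Psi\|^{-2}\Psi\Pi_V\Psi^*$ is positive, has norm at most $1$, and has range in $\Psi V$. It is thus at most $\Pi_{\Psi V}$. Summing gives
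$$G_{l-1}(A_z)\succeq\|\Psi\|^{-2}\,\Psi\,G_{l-1}(A_z')\,\Psi^*.$$
By the min-max principle, each ordered eigenvalue of $G_{l-1}(A_z)$ is at least $\|\Psi\|^{-2}\|\Psi^{-1}\|^{-2}$ times the corresponding eigenvalue of $G_{l-1}(A_z')$.

Put $\mu=e^{-D_{l-1}}(\theta/2)^{8D_{l-1}}$, and let $\Pi_z$ be the spectral projection of $G_{l-1}(A_z)$ for $[\mu,\infty)$. It depends only on the subset $A_z$, so it is measurable in $z$. By its definition and the induction hypothesis,
$$G_{l-1}(A_z)\succeq\mu\,\Pi_z,\qquad\operatorname{rank}\Pi_z\ge\rho_{l-1}(A_z)\dim W_{l-1}.$$

Now let
$$Y=N_D\int\Pi_z\otimes P_z\,dz.$$
By (11), we have $0\preceq Y\preceq\mathrm{Id}$. Since $\int|A_z|\,dz=\gamma|A|$, the average eigenvalue of $Y$ is at least $\gamma\rho_{l-1}(A)=2\rho_l(A)$. It follows that at least a fraction $\rho_l(A)$ of the eigenvalues of $Y$ are at least $\rho_l(A)$. By (14), at least the same fraction of the eigenvalues of $G_l(A)$ are at least
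$$\tfrac12\mu\,\rho_l(A)-Me^{-\theta^4D_l}.\tag{15}$$

This is where the degrees must be separated. By (10), we have $\gamma/2\ge(\theta/4)^c$, so $\rho_l(A)\ge((\theta/4)^L/64)^c$. Since $c\le D_{l-1}$, the first term of (15) is at least $2e^{-C_0D_{l-1}}$, where $C_0$ depends only on $\theta$ and $B$, and not on $\Gamma$. The subtracted term is at most $e^{(2\ln B-\theta^4\Gamma)D_{l-1}}$. Choose $\Gamma\ge(C_0+2\ln B)/\theta^4$. Then (15) is at least $e^{-C_0D_{l-1}}\ge e^{-D_l}$, which proves the claim.

*Step 5: The grid.* Take $A=\tau\mathcal V$. Its $M$ points have norm at most $1/\theta$, and $(1-\theta)^{L/2}/\theta\le\tau\sqrt{2c}$. For any center $o\in\mathbb R^{2c}$,
$$\#\{v\in\mathbb Z^{2c}:\|v-o\|^2\le2c\}\le e^{2c}\sum_{v\in\mathbb Z^{2c}}e^{-\|v-o\|^2}\le\big(e(1+\sqrt\pi)\big)^{2c}\le64^c.$$
The claim therefore applies with $l=L$.

For $\theta\le1/20$, we have $-\ln(1-\theta-2\theta^2)\le\theta(1+4\theta)$. Together with (10) and (3), this gives
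$$\rho_L(A)\ge(\theta/2)^Le^{-(1+4\theta)(\ln M+c\theta)}\,\frac M{64^c}\ge(\theta/2)^L(64e)^{-c}M^{-4\theta}.$$
Since $G_L(A)=\sum_{v\in\mathcal V}\Pi_{E(\xi_v)}$, the lemma follows. ∎
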